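# Covering points in the plane by k-tours: additive approximation at the extremes of k and its hardness in between

Claude

*Autonomous unpublished manuscript*

**Abstract:** A k-tour is a closed route from a fixed source that serves at most k of n given points in the plane. The cost of an optimal cover by k-tours is a radial term, given by a formula, plus a remainder no larger than a traveling salesman tour through the points and the source. We ask when the optimum can be approximated with an additive error of ε times the length of such a tour. Let p = min(k, ⌈n/k⌉). We give an algorithm with running time $2^{(p/\epsilon)^{O(1)}}n^{O(1)}$, which is polynomial for fixed ε when p is at most a small power of log n. In contrast, for some absolute ε > 0 the task is NP-hard when $k=\lfloor n^\alpha\rfloor$, for every fixed 0 < α < 1. Under the Exponential Time Hypothesis, it has no polynomial time algorithm once p exceeds a large power of log n. For unrestricted k, the remainder itself is NP-hard to approximate within a factor $n^{1/2-\gamma}$, for every γ > 0. These lower bounds do not exclude an approximation scheme in the usual, multiplicative sense.

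## 1 Introduction

Let V be a set of n nodes placed in the plane, several of which may share a point. Let s be a further point, the *source*, and let k ≤ n be a positive integer. A *k-tour* leaves s, serves at most k nodes, and returns. The *k-tour cover problem* asks for k-tours of minimum total length, denoted OPT, that serve every node. In operations research this is the capacitated vehicle routing problem with unit demands.

Write r(v) for the distance from v to s, and τ(U) for the length of a shortest closed tour through a set U. Put
$$\mathrm{Rad}=\frac2k\sum_{v\in V}r(v).$$
The analysis of Haimovich and Rinnooy Kan [HR85] gives
$$\mathrm{Rad}\le \mathrm{OPT}\le \mathrm{Rad}+\tau(V\cup\{s\}).$$
The upper bound comes from cutting a traveling salesman tour into pieces. Combined with Arora's scheme [Aro98], this *tour partitioning* heuristic has additive error at most (1+ε)τ(V∪{s}).

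Much is known about multiplicative approximation in the plane. Polynomial time approximation schemes (PTAS) were given for fixed k in [HR85] and by Asano, Katoh, Tamaki and Tokuyama [AKTT96]. They were extended to k = O(log n/log log n) and k = Ω(n) in [AKTT97], and to $k\le 2^{\log^{\delta}n}$, with δ depending on ε, in [ACL10]. For arbitrary k, Das and Mathieu [DM15] gave a quasi-polynomial scheme, whose running time Sitters [Sit25] reduced to $n^{O_\epsilon(\log\log n)}$. Friggstad, Grandoni and Mousavi [FGM26] obtained a ratio below 2 in polynomial time.

All of these measure the error against OPT, and so against the radial term, which no routing decision affects. For n random points in a unit square, Rad is of order n/k and τ(V) is of order √n. If k = o(√n), the permitted error is then larger than everything that good routing could save. Instances with OPT close to Rad also arise as the critical case in the metric algorithm of Blauth, Traub and Vygen [BTV23].

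We therefore ask for an *additive scheme*: for each fixed ε > 0, a polynomial time algorithm that returns a cover of length at most OPT + ετ(V). Since τ(V) ≤ OPT, such a scheme is in particular a PTAS.

The authors of [AKTT96] observed that geometry helps at both extremes of k, and doubted that the methods for the two extremes could be combined. We show that, for additive approximation, the range in between is harder than either extreme. Let p = min(k, ⌈n/k⌉).

- Error ετ(V) is achievable in time $2^{(p/\epsilon)^{O(1)}}n^{O(1)}$ (Theorem 2.1).
- For an absolute c > 0, error cτ(V∪{s}) is NP-hard to achieve when $k=\lfloor n^\alpha\rfloor$ and 0 < α < 1 is fixed. Under the Exponential Time Hypothesis (ETH), it is not achievable in polynomial time when p is at least a sufficiently large power of log n (Corollary 3.2).
- For unrestricted k, OPT − Rad is NP-hard to approximate within $n^{1/2-\gamma}$, for every γ > 0 (Theorem 3.3).

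Thus, under ETH, the threshold for an additive scheme lies at polylogarithmic p. Unless P = NP, the additive error of tour partitioning is optimal up to a constant factor, even in the plane. We know of no earlier hardness result of this kind for the planar problem.

The hardness has a simple source. On its way to or from the source, a tour can collect a few distant nodes almost for free, because a sideways offset x over a long distance h costs only about x²/2h. This creates cheap links between groups of nodes that are far apart. But a tour has only two such legs, and its load must come out exactly right.

## 2 An additive scheme for the two extremes

For a k-tour T, let w(T) be its length and |T| its number of nodes. We call T *full* if |T| = k. As in [AKTT96], an edge is *lateral* if it is not incident to s. Let λ(T) be the total length of the lateral edges of T. The *excess* of T is
$$e(T)=w(T)-\frac2k\sum_{v\in T}r(v).$$
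It is nonnegative, and the total excess of a cover is its length minus Rad. We write τ for τ(V).

We will use the following fact from [HR85].

**Tour partitioning.** *If k divides |U|, then any closed tour π through U can be cut into k-tours of total excess at most w(π).*

Indeed, there are k ways to cut π into paths of k nodes. Each node is first in exactly one of them and last in exactly one, so the bound holds on average.

This section proves the following theorem.

**Theorem 2.1** *Given a planar instance and 0 < ε < 1, a k-tour cover of length at most OPT + ετ(V) can be computed deterministically in time $2^{(p/\epsilon)^{O(1)}}n^{O(1)}$, where p = min(k, ⌈n/k⌉).*

It suffices to achieve error O(ετ) for small ε. All hidden constants are absolute. We ignore the negligible error of computing distances to O(log(n/ε)) bits relative to τ.

### 2.1 Overview of the algorithm

We move the nodes to a grid and run a dynamic program over a randomly shifted quadtree, following Arora [Aro98]. The characterization lemma shows that an optimal cover has lateral length O(kτ). For small k, we can therefore afford any error that is a small multiple of the lateral length.

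For large k there are few tours, and we follow them all at once. We record their loads only approximately, as in [DM15], and make the loads exact afterwards.

In both cases the tables have size $(\log (n/\epsilon))^{f}2^f$ for some $f=(p/\epsilon)^{O(1)}$. This is within the claimed bound, because $(\log x)^f\le 2^{O(f^2)}x$.

### 2.2 Perturbing the nodes

The problem is trivial if all nodes share one point. Otherwise, double a minimum spanning tree to obtain a tour of length $\tau_0\in[\tau,2\tau]$. Lay down a square grid of spacing $\epsilon\tau_0/n^2$, and move the nodes one at a time to the nearest unoccupied grid point. Each node moves by O(n) spacings. Hence τ and the length of every cover change by O(ετ).

We now work with the perturbed instance and take the spacing as the unit. The nodes are distinct integer points, τ = Θ(n²/ε), and after a translation $V\subseteq[0,\Delta)^2$, where Δ = O(τ) is a power of two.

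Let $2^L=2\Delta$, and choose z uniformly from $\{0,\dots,\Delta-1\}^2$. The *root* is the square of side $2^L$ with lower left corner −z − (½, ½). Repeated quartering gives *cells* of *level* j and side $2^j$, for 0 ≤ j ≤ L. A cell of level 0 is a *leaf*, and its center is an integer point.

A horizontal or vertical line at a half-integer coordinate that crosses the bounding box of V bounds cells of level j < L with probability $2^{-j}$. The algorithm tries every z, so it is enough to bound errors in expectation.

### 2.3 A characterization lemma

**Lemma 2.1** *Let Z be an optimal cover, let S ⊆ Z, and let U be the set of nodes served by S.*

1. *Every k-tour has λ(T) ≤ k e(T). If T is not full, then w(T) ≤ k e(T).*
2. *Every T ∈ S has λ(T) ≤ τ(U).*
3. *One can remove fewer than k tours from S so that the rest have total excess at most τ(U).*
4. *For 0 < η ≤ 1, a square of side ℓ contains the node sets of only O(k³/η²) tours of Z whose nodes have diameter at least ηℓ.*

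**Proof:** Let $r^+$ and $r^-$ be the largest and smallest values of r on T. We have $w(T)\ge2r^+$ and $w(T)\ge\lambda(T)+2r^-$.

(1) Since $\sum_{v\in T}r(v)\le(k-1)r^++r^-$,
$$e(T)\ge (w(T)-2r^+)+\tfrac2k(r^+-r^-)\ge\tfrac1k(w(T)-2r^-)\ge\tfrac1k\lambda(T).$$
If T is not full, then $e(T)\ge w(T)-\frac{k-1}k\,2r^+\ge w(T)/k$.

(2) The tour T is optimal for its own nodes, so $w(T)\le2r^-+\tau(U)$.

(3) Among any k integers, some nonempty subfamily has a sum divisible by k. Repeatedly setting aside such subfamilies of tours leaves fewer than k tours. The tours set aside serve a multiple of k nodes, and they form an optimal cover of those nodes. By tour partitioning, their total excess is at most τ(U).

(4) Parts (1)–(3) give $\sum_{T\in S}\lambda(T)\le2k\tau(U)$ for every S. Let S be the family in (4). Its at most k|S| nodes have a tour of length $O(\ell\sqrt{k|S|})$. Hence $|S|\eta\ell=O(k\ell\sqrt{k|S|})$, which gives the bound. ∎

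### 2.4 Dynamic programming for small k

Suppose p = k. Set
$$\eta=\epsilon/k^2,\qquad \kappa=\lceil k/\epsilon\rceil .$$
Let b be the least integer with $2^{-b}\le\epsilon\eta/k^2$, and let m be the least power of two that is at least kL/ε. Let K be a sufficiently large constant times k³/η². The program serves nodes in two ways.

*Housed tours.* The *tiles* of a cell Q of level j are its descendants of level max(j−b, 0). A tour *housed* in Q is specified by a sequence of at most k tiles of Q, one for each node. Its *price* is the length of the tour from s through the tile centers and back, plus $2k2^{j-b}$. For every choice of actual nodes in those tiles,
$$w(T)\le\text{price}\le w(T)+4k2^{j-b}.\tag{2.1}$$

*Reserve nodes.* A reserve node v costs 2r(v)/k and supplies one unit of a flow with values in $\mathbb Z_k$. The flow runs along segments that the program buys at twice their length. Each side of each cell has m+1 equally spaced *portals*, including its ends. A *charge* on a side assigns values in $\mathbb Z_k$ to its portals, at most κ of them nonzero. It records the flow that leaves the cell there.

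A *state* of Q consists of a charge on each side and, for each tile, the number of its nodes that are *exported* to tours housed in proper ancestors of Q. Each of these numbers is at most kKL. We compute the least cost of every state as follows.

1. At a leaf, the node, if there is one, is made a reserve node, served by a one-node tour housed there, or exported. Charges are allowed only at the midpoints of the sides. They must sum to 1 if there is a reserve node and to 0 otherwise. We buy the segment from the center to each midpoint with nonzero charge.

2. At a higher cell Q, choose states for the four children whose charges cancel on all shared sides. Add up their exports within each tile of Q. Use some of these nodes for at most K tours housed in Q, pay the prices, and export the rest.

3. On each side of Q, replace the combined charge of the two children by any charge with the same sum. Buy the part of the side where the running sums of the old and new charges differ. This part carries the flow that converts one charge into the other.

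At the root we require zero charges and no exports. A cell has at most $(mk)^{O(\kappa)}(kKL+1)^{4^b}$ states, and there are at most $(4^b+1)^{kK}$ choices of housed tours. The running time is therefore as claimed.

**Lemma 2.2** *A solution of the program yields a k-tour cover whose length is at most its cost.*

**Proof:** Nodes exported from Q that lie in the same tile of Q are interchangeable for all ancestors of Q. So the housed tours can be filled with distinct actual nodes, and (2.1) bounds their lengths.

The bought segments carry a $\mathbb Z_k$-flow in which each reserve node supplies 1 and flow is conserved elsewhere. Summing over a connected component shows that its number of reserve nodes is divisible by k. Double the component, shortcut it to a tour through its reserve nodes, and apply tour partitioning. The resulting length is at most what the program paid. ∎

**Lemma 2.3** *The expected least cost of the program is at most OPT + O(ετ).*

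**Proof:** By Lemma 2.1(3), an optimal cover splits into $Z_0$ and $Z_1$, where $|Z_0|<k$ and $Z_1$ has total excess at most τ. By Lemma 2.1(1), $Z_1$ has lateral length at most kτ. This split does not depend on the shift.

House the tours of $Z_0$ in the root, and the one-node tours of $Z_1$ in leaves. For any other $T\in Z_1$, let D(T) ≥ 1 be the diameter of its nodes, and put
$$j(T)=\min\{L,\lceil\log_2(D(T)/\eta)\rceil\}.$$
If a cell of level j(T) contains all nodes of T, house T there. Otherwise call T *cut*; this has probability at most 2η.

Replace each cut tour that is not full by one-node tours. These have total length at most k w(T) ≤ k²e(T), so the expected added cost is at most 2ηk²τ = O(ετ). Make the nodes of each full cut tour reserve nodes. Their costs 2r(v)/k add up to at most w(T).

A tour of $Z_1$ with several nodes that is housed at level j has $D(T)>\eta2^{j-1}$. By Lemma 2.1(4), each cell therefore houses at most K tours. Such a tour also has $2^j\le2D(T)/\eta$, and $\sum D(T)\le k\tau$. By (2.1), the prices of all housed tours exceed their lengths by at most
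$$4k2^{-b}\left(2k\tau/\eta+k2^L+n\right)=O(\epsilon\tau).$$

It remains to route the flow. Replace each lateral edge of every tour in $Z_1$, cut or not, by a fixed shortest path in the integer grid. These paths have $X\le\sqrt2k\tau$ unit steps in total. On a full cut tour, send flow i along the ith lateral edge. Every node of that tour then supplies 1 modulo k. On all other tours send flow 0. The expected length bought in leaves is O(ηkτ).

We define the charges by a version of Arora's patching. Put a *token* at the midpoint of each leaf side crossed by some path, and give it the net flow through that side, which may be 0. To pass to a side of level j, take the tokens of its two halves and move each to a nearest portal. This buys length at most $2^j/m$ per token. If there are more than κ tokens, merge them into one, which buys length at most $2^j$. The two cells that share a side perform the same operations with opposite values, so their charges cancel.

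Fix a vertical line crossed by x unit steps, and imagine running this process on it through all levels. The positions of the tokens depend only on the vertical coordinate of the shift. There are never more than x tokens, and there are at most x/κ merges in total. The operations at level j are paid for only if the line bounds cells of level j. This has probability $2^{-j}$ and depends only on the horizontal coordinate of the shift. So the expected length bought on each side of the line is at most xL/m + x/κ.

Horizontal lines are symmetric. The expected total is at most 2X(L/m + 1/κ) = O(ετ). ∎

### 2.5 Dynamic programming for large k

Suppose p = ⌈n/k⌉. Take an optimal cover Z with the fewest tours. No two of its tours can be merged, so it has t ≤ 2p+1 tours. We try every t. Fix a closed tour π through V with w(π) ≤ 2τ.

*Moving the source.* Let $v_0$ be a node, $R=r(v_0)$ and $R_0=t\,w(\pi)/\epsilon$. If $R>R_0$, move s toward $v_0$ until its distance is $R_0$. By Pythagoras' theorem, every r(v) decreases by $R-R_0\pm O(\tau^2/R_0)$. So all covers with exactly t nonempty tours change in length by the same amount, up to O(ετ).

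Next move the source to a nearby unoccupied grid point, at a further error of O(ετ). By Lemma 2.1(2), Z now has length O(t²τ/ε). We use a shifted dissection of a box that contains the new source as well as V.

*Approximate loads.* Lay down a fixed grid of squares, called *boxes*, of side $\sigma=\epsilon\,w(\pi)/t^2$. The number M of boxes that contain nodes is O(t²/ε), since π meets all of them. Given t closed walks and an assignment of the nodes to them, the *profile* is the matrix in which $x_{iB}$ counts the nodes of box B assigned to walk i. Let $x^*$ be the profile of Z, and put γ = ε/(t³M).

We use Arora's structure theorem [Aro98] in the form given by its proof. For any ε′ > 0, a closed tour can be replaced by a closed walk through the same points with two properties:

- It crosses each side of each cell O(1/ε′) times, always at one of O(L/ε′) equally spaced portals.
- Its expected length is at most 1+ε′ times that of the tour.

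Apply this to each tour of Z with ε′ = ε²/t². The expected total increase is O(ετ).

Run Arora's dynamic program for all t walks at once. The interface of a cell lists, for each walk, its portal crossings and how they are paired inside the cell. At a leaf, a node is assigned to one walk, while the source must be visited by every walk.

Put θ = γ/(2L+2). Call two profiles *equivalent* if, in every entry, they are both zero or have the same value of $\lfloor\log_{1+\theta}(\cdot)\rfloor$. For each interface and each equivalence class, keep only the shortest partial solution. There are $(\theta^{-1}\log n)^{O(tM)}$ classes, so the running time is as claimed.

Compare the tables with the modified tours of Z. By induction, each cell of level j keeps a partial solution with the same interface and no greater length, whose profile is entrywise within a factor $(1+\theta)^{j+1}$. For some shift, the root therefore keeps t walks of length at most w(Z) + O(ετ) whose profile x satisfies
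$$x_{iB}/(1+\gamma)\le x^*_{iB}\le(1+\gamma)x_{iB}.\tag{2.2}$$
Shortcut them to tours through their assigned nodes.

*Exact loads.* For each ordered pair i, j of tours that share a box, let B(i,j) be a shared box in which $x_{iB}$ is largest.

By (2.2), x can be turned into $x^*$ by transfers within shared boxes, in which tour i gives up at most $\gamma x_{iB}$ nodes of box B. Summing over the boxes gives integers
$$0\le y_{ij}\le\gamma M\,x_{i,B(i,j)}$$
such that transferring $y_{ij}$ nodes from i to j, for all pairs, leaves every load at most k. We find such integers by a maximum flow computation, and carry out the transfer from i to j entirely inside B(i,j).

Suppose tour i gives up y > 0 nodes of box B in all. Then $y\le t\gamma Mx_{iB}\le x_{iB}/2$. List its nodes in B in the order of π, and form at least 1/(2tγM) disjoint blocks of y consecutive nodes. Some block spans at most 2tγM w(π) of the length of π. Remove this block and divide it among the receiving tours.

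Each receiving tour keeps a node in B, and it serves its share by an excursion from that node. An excursion has length at most 2tγM w(π) + 2√2σ. There are at most t² excursions, so they add O(ετ) in total. All t tours remain nonempty.

We try this repair on every solution kept at the root, restore the original source, and return the shortest feasible cover. Together with Lemmas 2.2 and 2.3, this proves Theorem 2.1. ∎

## 3 The range in between: hardness in the plane

Write $\tau^+=\tau(V\cup\{s\})$. The main result of this section is a gap reduction that works for all sufficiently large values of k and n/k.

**Theorem 3.1** *There are constants c > 0 and C with the following property. Given a 3-CNF formula of length μ ≥ 2 and integers n, k with $\min(k,n/k)\ge\mu^C$, one can construct in time $n^{O(1)}$ a planar instance with n nodes and capacity k, and numbers β, β′, such that $\beta'-\beta>2c\tau^+\ge2c$ and:*

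- *if the formula is satisfiable, then OPT ≤ β;*
- *otherwise, OPT ≥ β′.*

ETH [IP01] states that 3-SAT with v variables requires time $2^{\Omega(v)}$.

**Corollary 3.2** *No polynomial time algorithm finds a cover of length at most $\mathrm{OPT}+c\tau^+$ on all planar instances with k = k(n), in either of the following cases.*

1. *P ≠ NP, and $k(n)=\lfloor n^\alpha\rfloor$ for a fixed rational 0 < α < 1.*
2. *ETH holds, k(n) is computable in time polynomial in n, and $\min(k,n/k)\ge(\log_2n)^{4C}$ for all large n.*

**Proof:** Such an algorithm separates the two cases of Theorem 3.1. For (1), take n to be a sufficiently large polynomial in μ. For (2), take $n=2^{\lceil\mu^{1/4}\rceil}$. A formula without repeated clauses has μ = O(v³ log v), so 3-SAT would be solved in time $2^{o(v)}$. ∎

The same construction gives a polynomial gap for the excess.

**Theorem 3.3** *For every γ > 0, it is NP-hard to approximate OPT − Rad within a factor $n^{1/2-\gamma}$ for planar instances in which k is part of the input.*

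We reduce from the following problem.

**Bounded 3-dimensional matching:** We are given disjoint sets X, Y, Z of q elements each and N triples from X×Y×Z. Each element lies in at least one and at most three triples, so q ≤ N ≤ 3q. A *matching* is a set of disjoint triples, and it is *perfect* if it has q triples.

The next result is due to Petrank [Pet94].

**Theorem 3.4** *For some constant 0 < δ < 1, it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has at most (1−δ)q triples.*

Our construction places groups of nodes at single points, called *sites*. The *size* of a site is its number of nodes. Using multiplicities to fill a tour on its way comes from the metric reduction of [AKTT96]. The sizes adapt the reduction of Garey and Johnson to 4-Partition [GJ79], a gap version of which was used by Woeginger [Woe97]. The new ingredient is a planar layout that enforces the arithmetic even though sites may be split between tours.

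*The sizes.* Number the elements of each of X, Y, Z by q+1, …, 2q. Put B = 10q and A = 2B⁴. An element that lies in d triples receives one *primary* site and d−1 *spare* sites, of the following sizes.

| Element | Primary | Spare |
|---|---|---|
| x ∈ X | xB + 2 | xB |
| y ∈ Y | yB² | yB² + 1 |
| z ∈ Z | zB³ | zB³ + 1 |

There are also N *filler* sites of size B⁴. We call these 4N sites *light*. Each triple ι = (x,y,z) receives a *top* site of size $k-d_\iota$, where
$$d_\iota=B^4+zB^3+yB^2+xB+2<A.$$
We will have k > 5A.

The light sizes sum to $\sum_\iota d_\iota$. Indeed, each element has one site for each of its triples, and the last digits sum to 2q + 2(N−q) = 2N. Hence the 5N sites contain exactly Nk nodes.

**Lemma 3.1** *A set of at most five sites has total size k if and only if it consists of the top site of a triple (x,y,z), a filler, and one site for each of x, y, z, these three being all primary or all spare.*

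**Proof:** Five light sites have total size below k, and two top sites have total size above k. So there is exactly one top site, and at most four light sizes sum to $d_\iota$.

This addition has no carries in base B, since each digit sum is at most 8q. The leading digit forces exactly one filler. Any two element numbers sum to more than 2q, so the next three digits force exactly one site for each of z, y and x. The last digit equals 2 exactly when these three are all primary or all spare. The converse is immediate. ∎

*The layout.* The construction has positive integer parameters a and G. Put
$$h=a^2N^2,\qquad P=2N+3\sqrt h,\qquad R=GP+2h,\qquad t=GN,$$
and suppose that $k\ge\max(a^2hA,\;5A+1)$.

Draw three circles around s, of radii R, R+h and R+2h. We place G copies of the sites, with tk nodes in all. Copy g, for 0 ≤ g < G, uses the angles (gP+i)/R with 0 ≤ i < 2N.

- The fillers and the sites of Z lie on the inner circle.
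- The sites of X and Y lie on the middle circle.
- The top sites lie on the outer circle.

Sites on the same circle receive distinct angles. All radii lie in [R, 2R] and all angles lie in [0, 1].

Two sites with radii ρ, ρ′ and angular difference φ have squared distance (ρ−ρ′)² + 4ρρ′sin²(φ/2). Therefore
$$(\rho-\rho')^2+0.9(R\varphi)^2\le\text{distance}^2\le(\rho-\rho')^2+4(R\varphi)^2.\tag{3.1}$$
In particular, distinct sites are at distance at least 0.9.

**Lemma 3.2** *If there is a perfect matching, then OPT − Rad ≤ 36t/a².*

**Proof:** In each copy, give each triple a filler and one site for each of its elements. Use primary sites for the triples of the matching and spare sites for the others. This uses every site exactly once.

The tour for (x,y,z) visits the site of z, the site of x, the top site, the site of y and the filler, in this order. It is full by Lemma 3.1. Each of its four lateral edges joins consecutive circles and has Rφ ≤ 2N. By (3.1), such an edge has length at most h + 8N²/h = h + 8/a². Thus w(T) ≤ 2(R+2h) + 32/a².

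All but fewer than A of its nodes have radius R+2h, and the others have radius at least R. Hence
$$e(T)\le 32/a^2+4hA/k\le36/a^2.\qquad∎$$

For the converse, let ν(T) be the number of sites at which T serves a node.

**Lemma 3.3** *Every k-tour has e(T) ≥ 0.9(ν(T) − 5). A tour that serves a top site and a site of a different copy has e(T) ≥ 1.*

**Proof:** Let $r^+$ be the largest radius on T, so that $e(T)\ge w(T)-2r^+$. Shortcut T so that it visits each of its sites once. Split it at a site of radius $r^+$ into two paths directed away from s.

Consider one path. Suppose it has f edges that stay on a circle, and that its descending edges descend a total distance uh. It then has at most u descending edges and at most u+2 ascending lateral edges. So it has at most f + 2u + 2 lateral edges.

Its length minus $r^+$ is the sum, over its edges, of the length minus the increase in radius. Every term is nonnegative, and the sum is at least 0.9f + 2hu ≥ 0.9(f+2u). The two paths have ν(T) − 1 lateral edges together, which proves the first claim.

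For the second claim, let v be the top site and v′ the site in another copy. Put d = r(v) − r(v′) ≤ 2h. Their angular difference satisfies Rφ ≥ 3√h. By (3.1), their squared distance is at least d² + 8h ≥ (d+1)². Hence
$$w(T)\ge r(v)+(d+1)+r(v')=2r^++1.\qquad∎$$

**Lemma 3.4** *If every matching has at most (1−δ)q triples, then OPT − Rad ≥ δt/54.*

**Proof:** Consider a cover of total excess E. Every tour has e(T) ≥ (1 − |T|/k)·2R. If there are more than t tours, their unused capacities sum to at least k, and E ≥ 2R ≥ t. So we may assume that there are exactly t tours, all full.

Put F = E/0.9. At most F tours have excess at least 0.9, and Lemma 3.3 gives
$$\sum_T\max(\nu(T)-5,0)\le F.\tag{3.2}$$
There are 5t sites. If $m_\sigma\ge1$ tours serve the site σ, then
$$\sum_\sigma(m_\sigma-1)=\sum_T\nu(T)-5t\le F.$$
Call σ *shared* if $m_\sigma\ge2$. A shared site has $m_\sigma\le2(m_\sigma-1)$, so at most 2F tours serve a shared site.

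Call a tour *clean* if it has excess below 0.9 and serves no shared site. At most 3F tours are not clean. By (3.2), they serve at most 5·3F + F = 16F sites.

A clean tour serves at most five sites, serves each of them completely, and is full. So it has the form described in Lemma 3.1. By Lemma 3.3, its sites belong to a single copy.

Within one copy, consider the clean tours that serve a primary site of X. Each of them serves the primary sites of all three elements of its triple, so their triples form a matching. Consequently, at least δq primary sites of X in each copy are served by tours that are not clean. Thus 16F ≥ δqG ≥ δt/3, and E ≥ δt/54. ∎

**Proof of Theorem 3.1:** Transform the formula by Theorem 3.4, so that N is polynomial in μ. We may take δ rational. Put $a=\lceil100/\sqrt\delta\,\rceil$, which is a constant. For C large enough, the assumption on n and k gives the required lower bound on k, and also n/k ≥ h + N.

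Take G = ⌊n/(kN)⌋, so that t ≥ h. Place the remaining n − tk nodes at the source. They affect neither OPT nor Rad.

By Lemmas 3.2 and 3.4, OPT is at most Rad + δt/270 in the satisfiable case, and at least Rad + δt/54 otherwise. A tour that follows the three circular arcs shows that
$$1\le\tau^+\le10R\le10(4+3a)t.$$

Finally, move every site by at most n⁻³ to a point with rational coordinates. This changes OPT and $\tau^+$ by less than 1. With Rad evaluated before this move, set
$$\beta=\mathrm{Rad}+\delta t/270+1,\qquad \beta'=\mathrm{Rad}+\delta t/54-1.$$
Since δt ≥ δh ≥ 10⁴, we have β′ − β ≥ δt/100. This exceeds $2c\tau^+$ for a sufficiently small constant c. ∎

**Proof of Theorem 3.3:** Take G = 1, $a=N^j$ for a large constant j, and k = a²hA. Then n = Nk = a⁴N³A, which is polynomial in N. The two bounds of Lemmas 3.2 and 3.4 have ratio
$$\frac{\delta a^2}{1944}=\Omega\left(\sqrt{n/N^7}\right).$$
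Rounding the sites as above changes OPT − Rad by O(n⁻²), which is negligible compared with either bound. For j large in terms of γ, and N large, the ratio exceeds $n^{1/2-\gamma}$. ∎

**Remark 1** Coincident nodes are not essential. The final rounding can move all nodes to distinct points.

**Remark 2** The instances of Theorem 3.1 have OPT = Θ(t²), while the gap is Θ(t). The relative gap therefore tends to zero, and the theorem does not rule out a multiplicative PTAS.

## 4 Open problems

The best additive error achievable in polynomial time lies between $c\tau^+$ and $(1+\epsilon)\tau^+$, unless P = NP. Our constant c is very small, and its optimal value is unknown.

The powers of log n in the algorithm and in the lower bound do not match. It would also be interesting to know whether the exponent 1/2 in Theorem 3.3 is optimal in the plane.
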